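# Top scoring pair classifiers: exact minimax risk and the limits of empirical selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denis proved that the empirical *top scoring pair* (TSP) classifiers built from $n$ observations of $G$ genes have excess risk $O(\sqrt{\log G/n})$ for the misclassification risk and $O(\sqrt{\log G/(np)})$ for its weighted version, where $p$ is the probability of the rarer class. We determine the minimax excess risk for both criteria up to a factor $1+o(1)$ as $G\to\infty$, uniformly in $n$ and $p$. The result extends to majority votes of $k=G^{o(1)}$ pairs. We then prove that, when $G$ and $np$ tend to infinity, the empirical TSP classifiers are asymptotically minimax if and only if $\log G=o(n)$. A randomized choice of one pair classifier is asymptotically minimax in every regime.

**Keywords:** Top scoring pair classifier; Minimax risk; Sharp constant; Imbalanced classification

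## 1 Introduction

This article asks how closely any learning procedure can approach the risk of the best top scoring pair (TSP) classifier, and whether the usual TSP procedures reach that limit.

The TSP classifier of Geman *et al.* (2004) predicts a label from the order of the expression levels of two genes. The two genes are found by maximizing an empirical score. Tan *et al.* (2005) let $k$ disjoint pairs vote, and Afsari *et al.* (2014) study further rules based on ranks. These methods are meant for samples that are very small compared with the number $G$ of genes.

Our starting point is the work of Denis. Its Theorems 1 and 2 bound the excess risks of two empirical TSP classifiers by $O(\sqrt{\log G/n})$ and $O(\sqrt{\log G/(np)})$, without lower bounds. Such rates say little when $\log G$ is comparable to $n$ or $np$. In the dataset analyzed there, $n=60$ and $G=7128$, so that $2\log G/n\approx0.30$.

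Later general results do not give the exact risk either. Aghbalou *et al.* (2023) extend the rate in $np$ to classes of VC type, up to constants and logarithms. Mathiasen *et al.* (2026) obtain optimal bounds for VC classes up to universal constants. Kontorovich and Pinelis (2019) find the exact asymptotic minimax excess risk, about $0.17\sqrt{d/n}$, for the class of all classifiers on $d$ points. Pair classifiers have VC dimension at most $2\log_2G$, so the resulting lower bound is at most $0.29\sqrt{\log G/n}$. In sequential prediction, Cesa-Bianchi *et al.* (1997) obtain a sharp constant by taking independent experts. Comparisons of genes cannot be chosen in this way, because they are transitive and all come from only $G$ variables.

We obtain the following results.

- The minimax weighted excess risk is equivalent to $\psi_p(2k\log G/n)$ for an explicit function $\psi_p$, uniformly in $n$ and $p$. For the misclassification risk it is equivalent to $\frac12\psi_{1/2}(2k\log G/n)$. For $k=1$, when these quantities tend to zero, they are equivalent to
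$$\sqrt{\frac{\log G}{np(1-p)}}\qquad\text{and}\qquad\sqrt{\frac{\log G}{n}}.$$
- The empirical TSP classifiers attain these values exactly when $\log G=o(n)$. For the weighted risk too, the criterion involves $n$ rather than $np$.

The main contributions are the lower bound for comparison rules and the characterization of when the empirical TSP classifiers are optimal. The minimax upper bound adapts the classical exponential weights argument (Cesa-Bianchi *et al.*, 1997), and we claim no novelty for it in the unweighted case. The lower bound is related to the all-or-nothing phenomenon in sparse planted models (Reeves *et al.*, 2019; Luneau *et al.*, 2020; Niles-Weed and Zadik, 2021). Other borrowed tools are credited where they are used.

Section 2 sets up the problem and Section 3 gives the minimax risks. Sections 4 and 5 treat the empirical and cross-validated classifiers. Section 6 lists what remains open, and Section 7 contains the proofs of the theorems.

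## 2 General framework

We fix the notation in Section 2.1 and introduce the function $\psi_p$ in Section 2.2.

### 2.1 Notations

Let $\mathcal M$ be the set of all distributions of $(X,Y)\in\mathbb R^G\times\{0,1\}$. For $0<p\le1/2$, let $\mathcal M_p$ be the subset on which $P(Y=1)=p$. Thus the rarer label is called 1. The data are $n$ independent copies $(X^l,Y^l)$ of $(X,Y)$.

For a pair $J=(i,j)$ with $i<j$, put $Z_J=\mathbf 1\{X_i<X_j\}$. A *comparison* is a classifier of the form $Z_J$ or $1-Z_J$. For odd $k\le G/2$, let $\mathcal F_k$ consist of the two constant classifiers and of all majority votes of $k$ comparisons on disjoint pairs. The class $\mathcal F_1$ is the class of pair classifiers studied by Denis. We have
$$\log\operatorname{card}(\mathcal F_k)\le\Lambda:=2k\log G.$$

For a classifier $t:\mathbb R^G\to\{0,1\}$, define its *rates* and its *score* by
$$u_t=P(t(X)=1\mid Y=1),\qquad v_t=P(t(X)=1\mid Y=0),\qquad S(t)=u_t-v_t.$$
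The misclassification risk and the weighted misclassification risk are
$$R_1(t)=P(t(X)\ne Y),\qquad R_2(t)=(1-u_t)+v_t=1-S(t).$$
On $\mathcal M_{1/2}$ we have $R_2=2R_1$.

The excess risk of a procedure $\hat t$ is $\mathcal E_r(\hat t,P)=E[R_r(\hat t)]-\min_{\mathcal F_k}R_r$, for $r=1,2$. The minimax excess risks are
$$\mathcal E_1^*=\inf_{\hat t}\sup_{P\in\mathcal M}\mathcal E_1(\hat t,P),\qquad \mathcal E_2^*=\inf_{\hat t}\sup_{P\in\mathcal M_p}\mathcal E_2(\hat t,P).$$
The infima run over all procedures. They may be randomized, and their output need not belong to $\mathcal F_k$.

### 2.2 The rate function

Logarithms are natural. We write $h$ for the binary entropy, $h^{-1}$ for its inverse on $[0,1/2]$, and $\mathrm{kl}(u,z)$ for the Kullback–Leibler divergence between Bernoulli laws. Set
$$C(u,v;u_0,v_0)=p\,\mathrm{kl}(u,u_0)+(1-p)\,\mathrm{kl}(v,v_0)$$
and
$$I_p(u,v)=\min_{z}C(u,v;z,z)=h(pu+(1-p)v)-ph(u)-(1-p)h(v).$$
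The minimum is attained at $z=pu+(1-p)v$. The quantity $I_p(u,v)$ is the mutual information between $Y$ and a classifier with rates $(u,v)$. Define
$$\psi_p(c)=\max\{u-v:\ (u,v)\in[0,1]^2,\ I_p(u,v)\le c\}.\tag{1}$$
So $\psi_p(c)$ is the largest score of a classifier that carries at most $c$ nats of information on the label. Extremal problems of this kind underlie the generalized Pinsker inequalities of Reid and Williamson (2009).

**Lemma 1.** *The function $\psi_p$ is concave and nondecreasing, it vanishes only at $0$, and $\psi_p(c)=1$ if and only if $c\ge h(p)$. With $x=\sqrt{c/(2p(1-p))}$,*
$$\frac{x}{\sqrt{1+4x^2}}\le\psi_p(c)\le x.\tag{2}$$
*Moreover, $\psi_{1/2}(c)=1-2h^{-1}(\log2-c)$ for $c\le\log 2$.*

*Proof.* Since $I_p$ is convex and continuous, so is
$$j(\delta)=\min\{I_p(u,v):u-v=\delta\},\qquad \delta\in[-1,1].$$
This function vanishes only at $0$, and $j(1)=h(p)$. Hence $\psi_p$ is the inverse of $j|_{[0,1]}$ on $[0,h(p)]$ and equals 1 beyond. This proves the first assertions.

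Pinsker's inequality gives
$$I_p(u,v)\ge2p(1-p)(u-v)^2,\tag{3}$$
and hence the upper bound in (2). For the lower bound, take $\delta=x/\sqrt{1+4x^2}$, $u=\frac12+(1-p)\delta$ and $v=\frac12-p\delta$. From $\mathrm{kl}(\frac12+z,\frac12)\le2z^2/(1-4z^2)$ we get $I_p(u,v)\le2p(1-p)\delta^2/(1-4\delta^2)=c$.

For $p=1/2$, convexity and the symmetry $(u,v)\mapsto(1-v,1-u)$ show that $j(\delta)=\log2-h((1-\delta)/2)$. □

## 3 Minimax risks

Our main result holds for every sample size and every degree of imbalance.

**Theorem 1.** *Let $k$ be odd and $m=\lfloor G/(2k)\rfloor\ge16$. For all $n\ge1$ and $0<p\le1/2$,*
$$\left(1-\frac{10\log\log m}{\sqrt{\log m}}\right)\psi_p\!\left(\frac{2k\log m}{n}\right)\le\mathcal E_2^*\le\psi_p\!\left(\frac{2k\log G}{n}\right).\tag{4}$$
*The same bounds, with $p=1/2$, hold for $2\mathcal E_1^*$. The upper bounds hold for all $G\ge2k$ and are achieved by randomized procedures with values in $\mathcal F_k$.*

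*In particular, if $G\to\infty$ and $\log k=o(\log G)$, then uniformly in $n$ and $p$,*
$$\mathcal E_1^*\sim\frac12\,\psi_{1/2}\!\left(\frac{2k\log G}{n}\right),\qquad\mathcal E_2^*\sim\psi_p\!\left(\frac{2k\log G}{n}\right).\tag{5}$$

By Lemma 1, (5) contains three regimes.

1. If $k\log G=o(n)$, then $\mathcal E_1^*\sim\sqrt{k\log G/n}$. If $k\log G=o(np)$, then $\mathcal E_2^*\sim\sqrt{k\log G/(np(1-p))}$.
2. If $2k\log G/n\to c\in(0,\log2)$, then $\mathcal E_1^*\to\frac12-h^{-1}(\log2-c)$. If moreover $p$ is fixed and $c<h(p)$, then $\mathcal E_2^*\to\psi_p(c)\in(0,1)$.
3. If $2k\log G\ge nh(p)$, then $\mathcal E_2^*\to1$. In the worst case, no procedure then improves asymptotically on a constant classifier.

The lower bound uses distributions under which the genes are independent and the Bayes classifier belongs to $\mathcal F_k$. Assuming either property therefore leaves (5) unchanged.

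We prove the upper bounds in Section 7.2 and the lower bounds in Section 7.3.

## 4 Empirical TSP classifiers

Let $N_y$ be the number of observations with label $y$. Let $\hat u_t,\hat v_t$ be the empirical rates of $t$, let $\widehat S(t)=\hat u_t-\hat v_t$, and let $\widehat R_1$ be the empirical misclassification risk. Consider
$$\hat t_1\in\arg\min_{\mathcal F_k}\widehat R_1,\qquad\hat t_2\in\arg\max_{\mathcal F_k}\widehat S.$$
Ties are broken in any way, and $\hat t_2\in\mathcal F_k$ is arbitrary if $N_0N_1=0$. For $k=1$ this covers the two empirical classifiers of Denis, the second being that of Geman *et al.* (2004). For $k>1$ the pairs are optimized jointly, whereas Tan *et al.* (2005) select them greedily. Put
$$\overline{\mathcal E}_1=\sup_{P\in\mathcal M}\mathcal E_1(\hat t_1,P),\qquad\overline{\mathcal E}_2=\sup_{P\in\mathcal M_p}\mathcal E_2(\hat t_2,P).$$
In this section $n\to\infty$, and $G$, $k$, $p$ may depend on $n$.

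### 4.1 Subexponentially many genes

**Theorem 2.** *Assume that $G\to\infty$, $\log k=o(\log G)$ and $k\log G=o(n)$. Then $\overline{\mathcal E}_1\sim\mathcal E_1^*$. If also $np\to\infty$, then $\overline{\mathcal E}_2\sim\mathcal E_2^*$.*

The second statement includes the case where $p\to0$ and $np$ has the order of $k\log G$. There the excess risk does not vanish, yet $\hat t_2$ is asymptotically minimax without knowing $p$. The proof is in Section 7.4.

### 4.2 Exponentially many genes

**Theorem 3.** *Let $k=1$ and assume that $\liminf(\log G)/n>0$. Then $\liminf(\overline{\mathcal E}_1-\mathcal E_1^*)>0$. If also $np\to\infty$, then $\liminf(\overline{\mathcal E}_2-\mathcal E_2^*)>0$.*

The proof, in Section 7.5, exhibits distributions under which the empirical winner is worse than a coin toss, although its opposite also belongs to $\mathcal F_1$. Theorem 2, together with Theorem 3 applied along subsequences, gives a complete characterization.

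**Corollary 1.** *Let $k=1$, $G\to\infty$ and $r\in\{1,2\}$. If $r=2$, assume that $np\to\infty$. Then $\overline{\mathcal E}_r/\mathcal E_r^*\to1$ if and only if $\log G=o(n)$.*

## 5 Cross-validated TSP classifiers

For the misclassification risk, the sharp constant carries over to cross-validation. Let $k=1$ and split the sample into $V\ge2$ folds of equal size. For each pair $J$, let $\widehat\Psi_J$ minimize the number of errors on the whole sample among the four binary functions of $Z_J$. Let $\widehat\Psi_J^{(-v)}$ do the same without fold $v$. Let $\mathrm{CV}(J)$ be the average over $v$ of the error rate of $\widehat\Psi_J^{(-v)}$ on fold $v$, and let $\hat J$ minimize $\mathrm{CV}$.

**Theorem 4.** *For every $V\ge2$ dividing $n$ and every $P\in\mathcal M$,*
$$\mathcal E_1(\widehat\Psi_{\hat J},P)\le\sqrt{\frac{\log G}{n}}+\sqrt{\frac{\log4}{n}}.$$

So this classifier is asymptotically minimax when $G\to\infty$ and $\log G=o(n)$, whatever the number of folds. By comparison, Theorem 3 of Denis, which is stated for an oracle cross-validated risk, carries an extra factor $\sqrt V$. The proof is in Section 7.6.

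## 6 Discussion

Theorem 1 settles the first-order minimax problem for $k=G^{o(1)}$. Its upper bounds are usable at all sample sizes, but the factor in the lower bound approaches 1 very slowly. The second-order term and the exact constant for fixed $G$ remain open, as does the case where $k$ is a power of $G$.

Theorem 3 shows that there is a gap but does not determine its size. The procedure that closes the gap for $R_2$ uses the value of $p$. Finally, we have treated cross-validation only for $R_1$.

## 7 Proofs

### 7.1 Two preliminary lemmas

The first lemma describes the maximizer in (1). For $\lambda>0$ and $z\in[0,1]$, put
$$w(y)=\frac yp-\frac{1-y}{1-p},\qquad f_y(z)=\log\left(1-z+ze^{\lambda w(y)}\right),\qquad F=pf_1+(1-p)f_0.$$

**Lemma 2.** *Let $0<p\le1/2$, $0<c\le h(p)$ and $\delta=\psi_p(c)$.*

*(a) Exactly one triple $(q,\bar u,\bar v)\in[0,1]^3$ satisfies $C(\bar u,\bar v;q,q)\le c$ and $\bar u-\bar v\ge\delta$. Both inequalities are then equalities. Moreover $0<q\le1/2$, and $q=1/2$ if and only if $p=1/2$.*

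*(b) If $c<h(p)$, there are $\lambda>0$ and $\kappa\in(0,1)$ such that*
$$K:=\max F=F(q),\qquad\delta=\frac{c+K}{\lambda},\qquad f_y'(q)=\lambda\kappa\,w(y)\quad(y=0,1).$$

*(c) There is $\rho\in(0,1)$ such that $C(\bar u-\rho\eta,\bar v;q-\eta,q)<c$ for all small $\eta>0$.*

*Proof.* If $c=h(p)$, the only triple is $(p,1,0)$. Statement (c) holds with $\rho=1/2$, since its left side is $c+\frac p2\eta\log\eta+O(\eta)$.

Let $c<h(p)$, and let $\lambda>0$ be a subgradient at $\delta\in(0,1)$ of the function $j$ in the proof of Lemma 1. The Gibbs variational formula reads $f_y(z)=\max_u\{\lambda w(y)u-\mathrm{kl}(u,z)\}$. Hence
$$K=\max_{z,u,v}\{\lambda(u-v)-C(u,v;z,z)\}=\max_{\delta'}\{\lambda\delta'-j(\delta')\}=\lambda\delta-c.$$
The function $F$ is strictly concave and vanishes at 0 and 1. So the first maximum is attained at a single triple $(q,\bar u,\bar v)$, with $q\in(0,1)$ and
$$\operatorname{logit}\bar u=\operatorname{logit}q+\frac\lambda p,\qquad\operatorname{logit}\bar v=\operatorname{logit}q-\frac{\lambda}{1-p}.$$
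A triple as in (a) exists by (1), and any such triple attains this maximum. This gives uniqueness and the two equalities. Next,
$$F'(1/2)=2p\tanh\frac{\lambda}{2p}-2(1-p)\tanh\frac{\lambda}{2(1-p)}.$$
This is zero for $p=1/2$ and negative for $p<1/2$, because $\tanh(x)/x$ is strictly decreasing on $(0,\infty)$. This proves (a).

Since $F'(q)=0$, we have $f_y'(q)=\lambda\kappa w(y)$ with
$$\kappa=\frac{p(\bar u-q)}{\lambda q(1-q)}=\frac{(1-p)(q-\bar v)}{\lambda q(1-q)}>0.$$
As $\bar v<q\le1/2$,
$$\frac{\lambda}{1-p}=\int_{\bar v}^q\frac{dz}{z(1-z)}>\frac{q-\bar v}{q(1-q)}.$$
So $\kappa<1$, which proves (b).

The left side in (c) equals $c$ at $\eta=0$, where its derivative is $\lambda(\kappa-\rho)$. Any $\rho\in(\kappa,1)$ is therefore suitable. □

The second lemma is a soft covering bound. Its method, Jensen's inequality followed by a moment of order $1+s$, comes from the theory of channel resolvability. See Hayashi (2011) and, for several users, Arumugam and Bloch (2018).

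Let $U_1,\dots,U_d$ be independent with laws $\mu_1,\dots,\mu_d$, and let $Y$ be Bernoulli($p$). Assume that $(U,Y)$ has a density $\ell\le B$ with respect to the product of these $d+1$ laws. Let $I=I(U;Y)$ be the mutual information.

Let $Q$ be the law of independent variables $X_{b,i}\sim\mu_b$ ($b\le d$, $i\le m$) and $Y\sim$ Bernoulli($p$). For $\theta\in\{1,\dots,m\}^d$, write $X_\theta=(X_{b,\theta_b})_{b\le d}$ and let $P_\theta$ have density $\ell(X_\theta,Y)$ with respect to $Q$. Put $\bar P_N=m^{-d}\sum_\theta P_\theta^{\otimes N}$.

**Lemma 3.** *Assume that $I(U_A;Y)\le|A|I/d$ for all $A\subset\{1,\dots,d\}$. Then, for $0<s\le1$,*
$$\mathrm{KL}(\bar P_N\|Q^{\otimes N})\le\frac ds\exp\left\{-s\left(\log m-(eB)^s\frac{NI}{d}\right)\right\}.$$

*Proof.* Let $\ell_A$ be obtained from $\ell$ by integrating each coordinate $b\notin A$ against $\mu_b$. It is the density of $(U_A,Y)$. For $0\le x\le B$,
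$$x^{1+s}-1-(1+s)(x-1)\le s(1+s)B^s(x\log x-x+1).$$
Indeed, the right side minus the left side is convex on $[0,B]$ and vanishes with its derivative at 1. Taking $x=\ell_A$ and integrating gives
$$E_Q[\ell_A^{1+s}]\le1+s(1+s)B^sI(U_A;Y)\le\exp\{s(eB)^s|A|I/d\}.\tag{6}$$

Let $L_\theta=\prod_{l\le N}\ell(X^l_\theta,Y^l)$. The divergence to be bounded is the average over $\theta$ of $E_\theta\log(m^{-d}\sum_{\theta'}L_{\theta'})$.

Fix $\theta$ and condition on $(X^l_\theta,Y^l)_{l\le N}$. The other coordinates remain independent with their original laws. If $\theta'$ agrees with $\theta$ exactly on $A$, the conditional mean of $L_{\theta'}$ is thus $\prod_l\ell_A(X^l_\theta,Y^l)$. There are at most $m^{d-|A|}$ such $\theta'$. By the conditional Jensen inequality,
$$E_\theta\log\Big(m^{-d}\sum_{\theta'}L_{\theta'}\Big)\le E_\theta\log\sum_Am^{-|A|}\prod_l\ell_A(X_\theta^l,Y^l).$$
Now use $(\sum x_A)^s\le\sum x_A^s$, Jensen's inequality again, and $E_\theta[\ell_A^s]=E_Q[\ell_A^{1+s}]$. The right side is at most
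$$\frac1s\log\sum_Am^{-s|A|}\big(E_Q[\ell_A^{1+s}]\big)^N.$$
We conclude with (6) and $\log\sum_Ax^{|A|}=d\log(1+x)\le dx$. □

### 7.2 Proof of Theorem 1: upper bounds

Let $c=\Lambda/n$, and take $p=1/2$ when the risk is $R_1$. If $c\ge h(p)$, output a constant classifier chosen by a fair coin. Its expected risks are $R_2=1$ and $R_1=1/2$, which suffices.

Otherwise, take $q,\lambda,\kappa,K$ from Lemma 2. For $0\le i\le n$, define a probability on $\mathcal F_k$ by
$$\Gamma_i(t)=\frac1{W_i}\exp\Big(\lambda\sum_{l\le i}t(X^l)w(Y^l)\Big),$$
where $W_i$ is the normalizing sum. The procedure $\hat t$ is as follows.

- With probability $\kappa$, draw $i$ uniformly in $\{0,\dots,n-1\}$ and then draw $\hat t$ from $\Gamma_i$.
- With probability $1-\kappa$, output a constant chosen by a fair coin.

Let $z_i=\sum_t\Gamma_{i-1}(t)t(X^i)$. By concavity of $f_y$,
$$\log\frac{W_i}{W_{i-1}}=f_{Y^i}(z_i)\le f_{Y^i}(q)+\lambda\kappa\,w(Y^i)(z_i-q).\tag{7}$$
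Put $T(t)=E[t(X)w(Y)]$. We have $\log W_0\le\Lambda$ and $E\log W_n\ge n\lambda T(t)$ for every $t\in\mathcal F_k$. Since $(X^i,Y^i)$ is independent of $\Gamma_{i-1}$,
$$E[T(\hat t)]=\frac\kappa n\sum_{i=1}^nE[w(Y^i)z_i]+\frac{1-\kappa}{2}E[w(Y)].$$
Summing (7) and taking expectations therefore gives
$$T(t)-E[T(\hat t)]\le\frac{c+E[f_Y(q)]}{\lambda}-\Big(\kappa q+\frac{1-\kappa}{2}\Big)E[w(Y)].\tag{8}$$

If $P\in\mathcal M_p$, then $T=S$, $E[w(Y)]=0$ and $E[f_Y(q)]=K$. So (8) yields $\mathcal E_2(\hat t,P)\le\psi_p(c)$.

Now let $p=1/2$ and let $P\in\mathcal M$ be arbitrary. Then $q=1/2$, $K=\log\cosh\lambda$ and $f_y(q)=K+\lambda w(y)/2$. The right side of (8) is again $(c+K)/\lambda$. As $T(t)=2P(Y=1)-2R_1(t)$, we get $2\mathcal E_1(\hat t,P)\le\psi_{1/2}(c)$. □

### 7.3 Proof of Theorem 1: lower bounds

It suffices to treat $R_2$, since $R_2=2R_1$ on $\mathcal M_{1/2}$. Set
$$d=2k,\qquad L=\log m>e,\qquad H=dL,\qquad\varepsilon=\frac{2\log L}{\sqrt L}\ge\frac2{\sqrt L}.$$
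We must show that $\mathcal E_2^*\ge(1-5\varepsilon)\psi_p(H/n)$. Taking $X$ independent of $Y$ shows that $\mathcal E_2^*\ge0$, so we may assume $\varepsilon<1/5$.

*Step 1: the distributions.* Let $(u^\circ,v^\circ)$ attain $\psi_p(H/n)$. Put
$$u=(1-4\varepsilon)u^\circ+2\varepsilon,\qquad v=(1-4\varepsilon)v^\circ+2\varepsilon,\qquad z=pu+(1-p)v.$$
Then $\delta:=u-v=(1-4\varepsilon)\psi_p(H/n)>0$ and $z\in[2\varepsilon,1-2\varepsilon]$. Let $I=I_p(u,v)>0$. The convexity of $I_p$ and the inequality $\mathrm{kl}(u,z)\le(u-z)^2/(z(1-z))$ give, respectively,
$$I\le(1-4\varepsilon)\frac Hn,\qquad I\le\frac{p(1-p)\delta^2}{\varepsilon}.\tag{9}$$

Let $U_1,\dots,U_d$ be independent, with $U_{2i-1}\sim\mathcal N(-\tau,1)$ and $U_{2i}\sim\mathcal N(\tau,1)$. Let $\varphi(U)$ be the majority vote of the $k$ indicators $\mathbf 1\{U_{2i-1}<U_{2i}\}$. By continuity, we can choose $\tau\in\mathbb R$ so that $P(\varphi(U)=1)=z$.

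Given $U$, let $Y=1$ with probability $pu/z$ if $\varphi(U)=1$, and with probability $p(1-u)/(1-z)$ otherwise. Then $Y$ is Bernoulli($p$), $\varphi$ has rates $(u,v)$, and $I(U;Y)=I$. The density $\ell$ takes the values $u/z$, $v/z$, $(1-u)/(1-z)$ and $(1-v)/(1-z)$. It is thus bounded by $B=1/(2\varepsilon)$.

Arrange $dm$ genes in $d$ consecutive blocks of size $m$, set the other genes to zero, and define $Q$ and $P_\theta$ as for Lemma 3. Each $P_\theta$ lies in $\mathcal M_p$ and has the same $X$-marginal as $Q$. Under $P_\theta$, the classifier $\varphi(X_\theta)\in\mathcal F_k$ has score $\delta$ and is a Bayes classifier for $R_2$.

*Step 2: the hypothesis of Lemma 3.* We use a symmetrization in the style of Han (1978). Let $\iota_b=I(U_b;Y,U_1,\dots,U_{b-1})$. By the chain rule and the independence of the $U_b$, we have $\sum_b\iota_b=I$ and
$$I(U_A;Y)=\sum_{b\in A}I\big(U_b;Y,U_{A\cap\{1,\dots,b-1\}}\big)\le\sum_{b\in A}\iota_b.\tag{10}$$
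The law of $(U,Y)$ is invariant under permutations of the $k$ pairs. It is also invariant under each map $(U_{2i-1},U_{2i})\mapsto(-U_{2i},-U_{2i-1})$. So $A\mapsto I(U_A;Y)$ is invariant under a transitive group of permutations of $\{1,\dots,d\}$. Averaging (10) over this group gives $I(U_A;Y)\le|A|I/d$.

*Step 3: a larger sample still looks like noise.* Let $N=\lceil(1-3\varepsilon)H/I\rceil$ and $s=\varepsilon/\log L$. From (9) and $I\le\log2\le\varepsilon H$,
$$N-n\ge\varepsilon H/I,\qquad NI\le(1-2\varepsilon)H.$$
Since $eB\le L$, we have $(eB)^s\le e^\varepsilon$. Also $e^\varepsilon(1-2\varepsilon)\le1-\varepsilon$ and $s\varepsilon L=4\log L$. Lemma 3 gives $\mathrm{KL}(\bar P_N\|Q^{\otimes N})\le d/(sL^4)$, and so
$$\frac{\mathrm{KL}(\bar P_N\|Q^{\otimes N})}{N-n}\le\frac{I}{s\varepsilon L\cdot L^4}\le\frac I{L^4}.\tag{11}$$

*Step 4: no classifier can predict.* We use the usual decomposition into predictive divergences (see Yang and Barron, 1999). Draw $\theta$ uniformly and then draw observations from $P_\theta$. Let $\Pi_l$ be the posterior mean of $P_\theta$ given the first $l$ observations, and let $\Delta_l=E[\mathrm{KL}(\Pi_l\|Q)]$.

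The sequence $(\Pi_l)$ is a martingale, so $\Delta_l$ is nondecreasing by convexity. The chain rule gives
$$\mathrm{KL}(\bar P_N\|Q^{\otimes N})=\sum_{l=0}^{N-1}\Delta_l\ge(N-n)\Delta_n.$$
Hence $\Delta_n\le I/L^4$ by (11).

The distribution $\Pi_n$ has the same $X$- and $Y$-marginals as $Q$. So $\mathrm{KL}(\Pi_n\|Q)$ is the mutual information of $X$ and $Y$ under $\Pi_n$. By data processing and (3), every classifier has score at most $\sqrt{\mathrm{KL}(\Pi_n\|Q)/(2p(1-p))}$ under $\Pi_n$.

On $\mathcal M_p$ the score is linear in the distribution. The posterior mean of the score of $\hat t$ is therefore its score under $\Pi_n$. Using (9), we obtain for every procedure
$$m^{-d}\sum_\theta E_\theta[S(\hat t)]\le\sqrt{\frac{\Delta_n}{2p(1-p)}}\le\frac{\delta}{\sqrt{2\varepsilon L^4}}\le\varepsilon\delta.$$
Thus $\mathcal E_2^*\ge(1-\varepsilon)\delta\ge(1-5\varepsilon)\psi_p(H/n)$, which proves (4).

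Finally, concavity gives $\psi_p(H/n)\ge(\log m/\log G)\,\psi_p(\Lambda/n)$, and (5) follows. □

### 7.4 Proof of Theorem 2

We use the standard maximal inequality
$$E\max_{t\in\mathcal F_k}\xi_t\le\frac1\beta\Big(\Lambda+\max_t\log Ee^{\beta\xi_t}\Big),\qquad\beta>0.\tag{12}$$
With Hoeffding's lemma, it gives
$$\mathcal E_1(\hat t_1,P)\le E\max_t\{R_1(t)-\widehat R_1(t)\}\le\sqrt{\frac{\Lambda}{2n}}.\tag{13}$$
By (2) and (5), this proves the claim for $R_1$.

For $R_2$, condition on the labels and suppose that $N_0N_1>0$. Write $E'$ for the conditional expectation. As $E'\widehat S(t)=S(t)$ for each fixed $t$, the conditional excess risk is at most $M:=E'\max_t\{\widehat S(t)-S(t)\}$. Hoeffding's lemma and (12) give
$$M\le\sqrt{\frac{\Lambda n}{2N_0N_1}},\qquad E'\max_t(v_t-\hat v_t)\le\sqrt{\frac{\Lambda}{2N_0}}.\tag{14}$$
For the rare class we need the finer bound
$$E'\max_t(\hat u_t-u_t)\le\psi_p(c),\qquad c=p\Lambda/N_1.\tag{15}$$
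This is trivial if $c\ge h(p)$. Otherwise take $\lambda$ and $K$ from Lemma 2. Jensen's inequality gives $(1-p)f_0(z)\ge-\lambda z$, so $pf_1(z)-\lambda z\le F(z)\le K$ for all $z$. With $\beta=\lambda N_1/p$,
$$\log E'e^{\beta(\hat u_t-u_t)}=\frac{N_1}{p}\big(pf_1(u_t)-\lambda u_t\big)\le\frac{N_1K}{p}.$$
Then (12) yields (15), because $(c+K)/\lambda=\psi_p(c)$.

Fix $\eta\in(0,1)$. By Chebyshev's inequality, with probability at least $1-1/(\eta^2np)$ we have both $N_1\ge(1-\eta)np$ and $N_0\ge(1-\eta)n(1-p)$. Put $\psi=\psi_p(\Lambda/n)$ and $x=\sqrt{\Lambda/(2np(1-p))}$. From (14), (15) and the concavity of $\psi_p$,
$$\overline{\mathcal E}_2\le\frac{1}{1-\eta}\min\left\{x,\ \psi+\sqrt{\Lambda/n}\right\}+\frac{2}{\eta^2np}.$$
The last term is $o(\psi)$, by (2) and $np\to\infty$.

Along a subsequence on which $x\to0$, we have $x\sim\psi$. Along a subsequence on which $x$ stays away from 0, so does $\psi$, and then $\sqrt{\Lambda/n}=o(\psi)$. Hence $\limsup\overline{\mathcal E}_2/\psi\le1/(1-\eta)$. Let $\eta\to0$ and apply (5). □

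### 7.5 Proof of Theorem 3

In this proof, $p_n$ denotes the class probability, and we take $p_n=1/2$ for $R_1$. It suffices to work along a subsequence on which $p_n\to p\in[0,1/2]$ and $2\log G/n\to c_\infty\in(0,\infty]$.

- If $p>0$, put $c=\min(c_\infty,h(p))$ and $\delta=\psi_p(c)$.
- If $p=0$, put $c=\min(c_\infty,1/100)$ and $\delta=1$.

By Theorem 1 and the continuity of $I_p(u,v)$ in $(p,u,v)$, the upper limit of $\mathcal E_2^*$ (respectively $2\mathcal E_1^*$) is at most $\delta$. We show that the lower limit of $\overline{\mathcal E}_2$ (respectively $2\overline{\mathcal E}_1$) exceeds $\delta$. Below, $C$ is defined with the limit $p$.

*The distributions.* Choose integers $m\le(G-2)/2$ with $(\log m)/n\to c/2$. The parameters $\sigma_y\in\{-1,1\}$ and $\alpha_y,\beta_y,\tau\in(0,1)$ will not depend on $n$.

Given $Y=y$, draw independent bits $a_i\sim$ Bernoulli($\alpha_y$) and $b_j\sim$ Bernoulli($\beta_y$) for $i,j\le m$. Independently, draw a bit $\xi$ that equals $y$ with probability $(1+\tau)/2$. Set
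$$X_i=\sigma_y(3-2a_i),\qquad X_{m+j}=2\sigma_yb_j,\qquad X_{2m+1}=10,\qquad X_{2m+2}=9+2\xi,$$
and set all other genes to $-10$. Apart from the constants, $\xi$ and $1-\xi$, the class $\mathcal F_1$ then reduces to three families.

- The *decoys* $t_{ij}=\mathbf 1\{X_i<X_{m+j}\}$. Given $Y=y$, a decoy equals $a_ib_j$ if $\sigma_y=1$, and $1-a_ib_j$ if $\sigma_y=-1$. All decoys have the same rates, denoted $(u_0,v_0)$.
- The *reversed decoys* $1-t_{ij}$.
- The *internal comparisons*, between two genes of the same block. Their rate in class $y$ is $\alpha_y(1-\alpha_y)$, or $\beta_y(1-\beta_y)$, or one minus one of these.

We will choose $\sigma_y,\alpha_y,\beta_y$ and numbers $0\le s_0<s_1\le1$ such that:

- **(T1)** $\max_{i,j}\widehat S(t_{ij})\ge s_1-o_P(1)$;
- **(T2)** the maximum of $\widehat S$ over reversed decoys and internal comparisons is at most $s_0+o_P(1)$;
- **(T3)** $s_1-(u_0-v_0)>\delta$.

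These properties suffice. Take $\tau\in(s_0,s_1)$ with $\tau-(u_0-v_0)>\delta$. Then $S(\xi)=\tau$ and $\widehat S(\xi)=\tau+o_P(1)$, so $\hat t_2$ is a decoy with probability tending to one. Its excess risk is always nonnegative, and hence $\liminf\overline{\mathcal E}_2\ge\tau-(u_0-v_0)>\delta$.

When $p_n=1/2$, we have $1-2\widehat R_1(t)=\widehat S(t)+o_P(1)$ uniformly in $t$. The same argument then applies to $\hat t_1$ and $2\overline{\mathcal E}_1$.

*Which empirical laws occur.* Let $\pi_y$ be the law of $(a_1,b_1)$ given $Y=y$. For a pair $\nu=(\nu_0,\nu_1)$ of laws on $\{0,1\}^2$, put
$$D(\nu)=p\,\mathrm{KL}(\nu_1\|\pi_1)+(1-p)\,\mathrm{KL}(\nu_0\|\pi_0).$$
Define $D_a(\nu)$ and $D_b(\nu)$ in the same way from the first and second marginals. Let $\hat\nu^{ij}$ be the pair of empirical laws of $(a_i,b_j)$ in the two classes.

Let $\nu^{u,v}$ be the pair of laws under which the decoy has rates $(u,v)$, while the conditional laws of the bits given the value of the decoy are those of $\pi_y$. Then $D(\nu^{u,v})=C(u,v;u_0,v_0)$.

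Part (b) of the next lemma is the mutual covering argument of El Gamal and van der Meulen (1981).

**Lemma 4.** *(a) Uniformly over the three families, $C(\hat u_t,\hat v_t;u_t,v_t)\le c+o_P(1)$. Uniformly in $(i,j)$, $D(\hat\nu^{ij})\le c+o_P(1)$ and $D_a(\hat\nu^{ij})\le c/2+o_P(1)$.*

*(b) If $\nu=\nu^{u,v}$ satisfies $D(\nu)<c$, $D_a(\nu)<c/2$ and $D_b(\nu)<c/2$, then (T1) holds with $s_1=u-v$. If $\alpha_y=\beta_y$ for both $y$, the first condition implies the other two.*

*Proof.* By conditioning, it suffices to treat deterministic labels with $N_0,N_1\to\infty$ and $N_1/n\to p$.

We recall the method of types (Cover and Thomas, 2006, Chapter 11). A sample of size $N$ from a law $\pi$ on at most four points has at most $(N+1)^4$ possible empirical laws. Each such law $\nu$ has probability between $(N+1)^{-4}e^{-N\mathrm{KL}(\nu\|\pi)}$ and $e^{-N\mathrm{KL}(\nu\|\pi)}$.

All divergences here are bounded, so replacing $N_1$ by $np$ and $N_0$ by $n(1-p)$ changes the exponents by $o(n)$. Part (a) follows from union bounds over at most $4m^2=e^{nc+o(n)}$ classifiers or pairs $(i,j)$, and over $m=e^{nc/2+o(n)}$ indices $i$.

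For (b), choose attainable pairs of empirical laws $\nu^n\to\nu$. Let $T$ be the number of $(i,j)$ with $\hat\nu^{ij}=\nu^n$. Let $P_{ab}$ be the probability of this event for one $(i,j)$. Let $P_a$ and $P_b$ be the probabilities that the first, respectively second, marginals agree. These three probabilities are $e^{-nD(\nu)+o(n)}$, $e^{-nD_a(\nu)+o(n)}$ and $e^{-nD_b(\nu)+o(n)}$.

Given the observed values of $a_i$, the event has probability $P_{ab}/P_a$ if the first marginals agree, and 0 otherwise. So two events sharing only $i$ have joint probability $P_{ab}^2/P_a$. Likewise, two events sharing only $j$ have joint probability $P_{ab}^2/P_b$. Events sharing no index are independent. Therefore
$$P(T=0)\le\frac{\operatorname{Var}T}{(ET)^2}\le\frac1{m^2P_{ab}}+\frac1{mP_a}+\frac1{mP_b}\to0.$$

Finally, each $\pi_y$ is a product law, so $D_a+D_b\le D$. If $\alpha_y=\beta_y$ for both $y$, then $D_a(\nu)=D_b(\nu)$ by symmetry. □

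*Case 1: $p=0$.* Choose $v<1/9$ with $\mathrm{kl}(v,1/9)<c$, and then $0<\eta<1/9-v$. Take
$$\sigma_0=\sigma_1=1,\qquad\alpha_0=\beta_0=1/3,\qquad\alpha_1=\beta_1=\sqrt\eta.$$
Thus $(u_0,v_0)=(\eta,1/9)$. Lemma 4(b) with $u=1$ gives (T1) with $s_1=1-v>8/9$. Property (T3) holds since $1-v-\eta+1/9>1$.

Reversed decoys and internal comparisons have $v_t\ge2/9$. By Lemma 4(a) and Pinsker's inequality, (T2) holds with $s_0=7/9+\sqrt{c/2}<8/9$.

*Case 2: $0<p<1/2$.* Take $q,\bar u,\bar v,\rho$ from Lemma 2, so that $q<1/2$. For small $\eta>0$, let
$$\sigma_0=\sigma_1=-1,\qquad\alpha_0=\beta_0=\sqrt{1-q},\qquad\alpha_1=\beta_1=\sqrt{1-q+\eta}.$$
Thus $(u_0,v_0)=(q-\eta,q)$. Lemmas 2(c) and 4(b) give (T1) with $s_1=\delta-\rho\eta$. Property (T3) holds because $\rho<1$.

As $\eta\to0$, the rates of the reversed decoys and internal comparisons tend to $(z,z)$ with $z\in\{1-q,\omega,1-\omega\}$, where
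$$0<\omega=\alpha_0(1-\alpha_0)<1-\alpha_0^2=q.$$
None of these values of $z$ equals $q$. By Lemma 2(a), the inequality $C(u,v;z,z)\le c$ then forces $u-v<\delta$. By compactness, there are $s_0\in[0,\delta)$ and $\zeta>0$ such that, for all small $\eta$ and all these classifiers $t$,
$$C(u,v;u_t,v_t)\le c+\zeta\quad\Longrightarrow\quad u-v\le s_0.$$
Lemma 4(a) gives (T2), and $s_0<s_1$ when $\eta$ is small enough.

*Case 3: $p=1/2$.* Now $q=1/2$, $\bar u=(1+\delta)/2$, $\bar v=(1-\delta)/2$ and $\mathrm{kl}(\bar u,1/2)=c$. The rates alone no longer distinguish decoys from reversed decoys. We separate them through the constraint on $D_a$, a two-level effect reminiscent of the generalized random energy model of Derrida (1985).

For $0<\gamma\le1/2$, put $g_\pm(\gamma)=\mathrm{kl}((1\pm\delta)\gamma,\gamma)$. The function $g_+$ is convex and positive, and tends to 0 at 0. It is therefore strictly increasing, and $g_+(1/2)=c$. Taylor's formula gives
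$$g_\pm(\gamma)=\int_0^{\delta\gamma}\frac{(\delta\gamma-x)\,dx}{(\gamma\pm x)(1-\gamma\mp x)},$$
so $g_-(\gamma)>g_+(\gamma)$ for $\gamma<1/2$.

For $\gamma<1/2$, define $\gamma'\in(0,1/2)$ by $(1-\gamma)(1-\gamma')=1/2$. Let $\pi$ be the law of independent bits $(a,b)$ with $\pi(a=0)=\gamma$ and $\pi(b=0)=\gamma'$. Let $\nu^\pm$ have density $1\pm\delta(1-2ab)$ with respect to $\pi$. Then $\mathrm{KL}(\nu^\pm\|\pi)=c$, and the two marginals of $\nu^\pm$ have divergences $g_\pm(\gamma)$ and $g_\pm(\gamma')$.

The law $\nu^+$ is not a product, since its odds ratio is $(1-\delta)/(1+\delta)$. Hence $g_+(\gamma)+g_+(\gamma')<c$.

Let $\gamma_1\in(0,1/2)$ solve $g_+(\gamma_1)=c/2$. Then $g_+(\gamma_1')<c/2<g_-(\gamma_1)$. We can thus fix $\gamma$ slightly smaller than $\gamma_1$ so that
$$\max\{g_+(\gamma),g_+(\gamma')\}<c/2<g_-(\gamma).\tag{16}$$
Take $\sigma_0=1$ and $\sigma_1=-1$. For small $\eta>0$, let
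$$\alpha_0=1-\gamma,\qquad\beta_0=1-\gamma',\qquad(\alpha_1,\beta_1)=\sqrt{1+2\eta}\,(\alpha_0,\beta_0).$$
Thus $(u_0,v_0)=(1/2-\eta,1/2)$.

Let $\nu=\nu^{\bar u-\rho\eta,\bar v}$. Lemma 2(c) gives $D(\nu)<c$. As $\eta\to0$, $\nu$ tends to $(\nu^+,\nu^+)$, so (16) gives $D_a(\nu)<c/2$ and $D_b(\nu)<c/2$ for small $\eta$. Hence (T1) and (T3) hold with $s_1=\delta-\rho\eta$.

The internal comparisons have rates at most $1/4$ or at least $3/4$. They are handled as in Case 2.

It remains to treat the reversed decoys. For a pair of laws $\nu$, write $e_y=\nu_y(ab=1)$. The empirical score of $1-t_{ij}$ is $e_0+e_1-1$, evaluated at $\hat\nu^{ij}$. At $\eta=0$, suppose that $D(\nu)\le c$ and $e_0+e_1-1\ge\delta$. Then
$$c\ge D(\nu)\ge\tfrac12\mathrm{kl}(e_0,\tfrac12)+\tfrac12\mathrm{kl}(e_1,\tfrac12)\ge\mathrm{kl}(\bar u,\tfrac12)=c.$$
Equality throughout forces $e_0=e_1=\bar u$, and forces each $\nu_y$ to have the same conditional laws given $ab$ as $\pi$. So $\nu=(\nu^-,\nu^-)$, and $D_a(\nu)=g_-(\gamma)>c/2$ by (16).

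By compactness, there are therefore $s_0\in[0,\delta)$ and $\zeta>0$ such that, for all small $\eta$,
$$D(\nu)\le c+\zeta\ \text{ and }\ D_a(\nu)\le c/2+\zeta\quad\Longrightarrow\quad e_0+e_1-1\le s_0.$$
We enlarge $s_0<\delta$ if necessary to cover the internal comparisons. Lemma 4(a) gives (T2), and $s_0<s_1$ for small $\eta$. This completes the proof. □

### 7.6 Proof of Theorem 4

The cross-validated error of an empirical risk minimizer is at least its training error, an observation made for leave-one-out by Kearns and Ron (1999). Indeed, $\widehat\Psi_J$ makes no more errors than $\widehat\Psi_J^{(-v)}$ on the whole sample, and no fewer outside fold $v$. It thus makes no more errors on fold $v$. Averaging over the folds gives $\widehat R_1(\widehat\Psi_J)\le\mathrm{CV}(J)$.

Let $J^*$ be a pair such that some function of $Z_{J^*}$ minimizes $R_1$ over $\mathcal F_1$. By the second inequality in (13),
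$$E[R_1(\widehat\Psi_{\hat J})]\le E[\widehat R_1(\widehat\Psi_{\hat J})]+\sqrt{\frac{\log G}{n}}\le E[\mathrm{CV}(J^*)]+\sqrt{\frac{\log G}{n}}.$$
Now $E[\mathrm{CV}(J^*)]$ is the average over $v$ of $E[R_1(\widehat\Psi_{J^*}^{(-v)})]$. Each $\widehat\Psi_{J^*}^{(-v)}$ minimizes the empirical risk over four classifiers on at least $n/2$ observations. The argument for (13) bounds its expected risk by $\min_{\mathcal F_1}R_1+\sqrt{(\log4)/n}$. □

## References

Afsari, B., Braga-Neto, U. M. and Geman, D. (2014). Rank discriminants for predicting phenotypes from RNA expression. *Annals of Applied Statistics* **8**, 1469–1491.

Aghbalou, A., Portier, F. and Sabourin, A. (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.

Arumugam, K. S. K. and Bloch, M. R. (2018). Covert communication over a $K$-user multiple access channel. arXiv:1803.06007.

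Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E. and Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM* **44**, 427–485.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, second edition. Wiley.

Denis, C. Top scoring pair classifiers: asymptotics and applications. Manuscript, Laboratoire MAP5, Université Paris Descartes.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres* **46**, 401–407.

El Gamal, A. and van der Meulen, E. C. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory* **27**, 120–122.

Geman, D., d'Avignon, C., Naiman, D. Q. and Winslow, R. L. (2004). Classifying gene expression profiles from pairwise mRNA comparisons. *Statistical Applications in Genetics and Molecular Biology* **3**, Article 19.

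Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* **36**, 133–156.

Hayashi, M. (2011). Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Transactions on Information Theory* **57**, 3989–4001.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* **11**, 1427–1453.

Kontorovich, A. and Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics* **47**, 2822–2854.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Mathiasen, M. E., Qian, J. and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Niles-Weed, J. and Zadik, I. (2021). It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422.

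Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Reid, M. D. and Williamson, R. C. (2009). Generalised Pinsker inequalities. arXiv:0906.1244.

Tan, A. C., Naiman, D. Q., Xu, L., Winslow, R. L. and Geman, D. (2005). Simple decision rules for classifying human cancers from gene expression profiles. *Bioinformatics* **21**, 3896–3904.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27**, 1564–1599.
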